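# Canonical Correlation for Stochastic Processes on Growing Grids

Claude

*Autonomous unpublished manuscript*

**Abstract**

A pair of stochastic processes is observed $n$ times on grids of at most $m$ points, and Hotelling's canonical analysis is applied to the readings. Eubank and Hsing proved consistency when first $n$ and then $m$ tends to infinity. We let the two grow together. Suppose that the cross-correlation operator is compact, the grids become dense, $m=o(n)$, and the $L^p$ and $L^2$ norms are equivalent on the span of each process for some $p>2$. We show that the sample canonical correlations are all consistent if and only if $n\mathbb P(\min(D_X,D_Y)>\delta n)\to0$ for every $\delta>0$. Here $D_X$ and $D_Y$ are the squared reproducing kernel Hilbert space norms of the interpolated sample paths. The canonical variables with nonzero correlation are then consistent too. The criterion can hold while both whitened sample covariance matrices diverge. For $2<p\le4$ and $m=o(n^{2-4/p})$ we also determine what happens when it fails: asymptotically, the estimates are the true correlations merged with explicit spurious values. This exponent is sharp for $p<4$. Under second moments alone, no estimator is consistent for all pairs of processes.

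MSC: primary 62H20; secondary 62M99, 60B20

Keywords: Functional data; Heavy tails; Leverage; Reproducing kernel Hilbert space

## 1. Introduction

Canonical correlations (Hotelling [11]) describe the linear dependence between two families of random variables. For infinite families the sample version can break down completely, as Leurgans, Moyeed and Silverman [14] showed for curves. One response is to penalize (see [14], Fukumizu, Bach and Gretton [9] and King [13]). Another is to retain only $m$ readings from each of the $n$ sample paths. This paper determines how large $m$ may be.

Eubank and Hsing [8] identified the canonical correlations of two second-order processes $X,Y$ with the singular values of an operator $T$ between their reproducing kernel Hilbert spaces (RKHSs). Their Theorem 6 assumes that $T$ is Hilbert–Schmidt with distinct singular values and that the grids are nested. It gives consistency in the iterated limit $\lim_{m\to\infty}\limsup_{n\to\infty}$. Some slowly increasing $m=m_n$ therefore works, but they leave the admissible growth to be found case by case.

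Later work on growing dimension is mainly of two kinds. For $m$ proportional to $n$ there are precise limits when the signal has finite rank and the noise is Gaussian or is built from independent entries; see Bao, Hu, Pan and Zhou [4], Ma and Yang [16], Bykhovskaya and Gorin [7] and Pu, Zhang and Hu [17]. For $m$ small relative to $n$ there are error bounds, such as those of Ma and Li [15] for Gaussian data.

The closest result for non-Gaussian data is that of Gao, Garber, Srebro, Wang and Wang [10]. They deduce consistency from convergence of the whitened sample covariance matrices. Under a moment condition of order $p>2$, an inequality of Tikhomirov [19] gives that convergence when $m=o(n)$ and

$$n\,\mathbb P\big(\max(D_X,D_Y)>\delta n\big)\to0\quad\text{for all }\delta>0. \tag{1}$$

Here $D_X,D_Y$ are the squared Mahalanobis norms of the two vectors of readings.

Our main result is that replacing the maximum in (1) by the minimum gives a necessary and sufficient condition. We assume $m=o(n)$, the same moment condition, dense grids and compact $T$. We do not assume independent coordinates, finite rank, simple singular values or nested grids. The gain over (1) can be a power of $n$. For Gaussian processes with independent random scales of tail index $\nu>2$, (1) requires $m=o(n^{1-2/\nu})$, whereas the exact condition is $m=o(n^{1-1/\nu})$.

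We also find the first-order behavior of all the sample canonical correlations when the criterion fails, provided $2<p\le4$ and $m=o(n^{2-4/p})$. With four moments this covers every $m=o(n)$. The moment condition is not among the hypotheses of [8], and we show that some such addition is unavoidable.

Section 2 sets out the framework. Section 3 states the results, and Section 4 applies them to three families of processes. The proofs are in the Appendix. Their main external input is Tikhomirov's inequality.

## 2. Reproducing kernel Hilbert spaces and sample paths

We first recall the construction in [8]. Let $\{X(s):s\in E_1\}$ and $\{Y(t):t\in E_2\}$ be second-order processes whose means are known to be zero. Denote their covariance kernels by $K_X,K_Y$, their RKHSs by $\mathcal H_X,\mathcal H_Y$, and their closed linear spans by $L^2_X,L^2_Y$. The rule $K_X(\cdot,s)\mapsto X(s)$ extends to an isometry $\Psi_X$ from $\mathcal H_X$ onto $L^2_X$, and $\Psi_Y$ is defined likewise. The contraction $T:\mathcal H_Y\to\mathcal H_X$ is determined by

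$$\langle f,Tg\rangle=\operatorname{Cov}(\Psi_X(f),\Psi_Y(g)).$$

If $T$ is compact, its singular values $\rho_1\ge\rho_2\ge\cdots$, padded with zeros, are the canonical correlations. A *canonical pair for* $\rho_k>0$ is a pair $(\Psi_X(f),\Psi_Y(g))$, where $f,g$ are unit vectors with $Tg=\rho_kf$ and $T^*f=\rho_kg$.

We write $|\cdot|$ for RKHS and Euclidean norms, $\|\cdot\|$ for the operator norm and $\|\cdot\|_p$ for the $L^p$ norm. The operator $\langle g,\cdot\rangle f$ is written $fg^*$.

At sample size $n$, we observe $n$ independent copies of $(X,Y)$ on deterministic grids $E_{1n}\subset E_1$ and $E_{2n}\subset E_2$. Each grid has at most $m$ points, where $m=m_n\to\infty$. Let $\Pi_X$ be the projection onto $\operatorname{span}\{K_X(\cdot,s):s\in E_{1n}\}$, and define $\Pi_Y$ likewise. Our conditions are as follows.

**(C1)** $T$ is compact.

**(C2)** $\Pi_X\to I$ and $\Pi_Y\to I$ strongly as $n\to\infty$.

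**(C3)** For some $p>2$ and $\kappa<\infty$, $\|\xi\|_p\le\kappa\|\xi\|_2$ for all $\xi\in L^2_X\cup L^2_Y$.

Condition (C2) holds for the nested grids of [8]. It also holds for mean-square continuous processes on $[0,1]$ whenever the mesh tends to zero.

Let $\mathbf X$ be the vector of readings of $X$, and let $\mathbf K_X$ be its covariance matrix. Almost surely $\mathbf X$ lies in the range of $\mathbf K_X$, so it has a minimum norm interpolant $x\in\mathcal H_X$. This satisfies

$$\langle x,f\rangle=\Psi_X(\Pi_Xf),\qquad D_X:=|x|^2=\mathbf X'\mathbf K_X^-\mathbf X,\qquad \mathbb ED_X\le m.$$

Define $y$ and $D_Y$ in the same way, and let $(x_i,y_i)$ correspond to observation $i$. Note that $\mathbb E\,xx^*=\Pi_X$ and $\mathbb E\,xy^*=\Pi_XT\Pi_Y$.

Let $H_X,H_Y$ be the projections of $\mathbb R^n$ onto the column spaces of the two data matrices. Their diagonal entries $h_i^X,h_i^Y$ are the leverages. Hotelling's sample canonical correlations $\hat\rho_1\ge\hat\rho_2\ge\cdots$ are the singular values of $H_XH_Y$, padded with zeros. Put

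$$S_X=\frac1n\sum_{i=1}^nx_ix_i^*+I-\Pi_X,\qquad S_{XY}=\frac1n\sum_{i=1}^nx_iy_i^*,$$

and define $S_Y$ likewise. These are the whitened sample covariance operators. When $S_X$ and $S_Y$ are invertible, the $\hat\rho_k$ are the singular values of

$$\hat T=S_X^{-1/2}S_{XY}S_Y^{-1/2}.$$

If $\hat f_k,\hat g_k$ are unit singular vectors for $\hat\rho_k>0$, the sample canonical variables are

$$\hat\xi_k=\Psi_X(S_X^{-1/2}\hat f_k),\qquad\hat\zeta_k=\Psi_Y(S_Y^{-1/2}\hat g_k).$$

In all other cases we set them equal to zero. Their norms and covariances are computed with the fitted weights held fixed. Let $\Delta_k$ be the distance in $L^2_X\oplus L^2_Y$ from $(\hat\xi_k,\hat\zeta_k)$ to the set of canonical pairs for $\rho_k$. If $\rho_k$ is simple, this is the usual error up to sign.

## 3. Sample canonical correlations

Section 3.1 gives the criterion for consistency. Section 3.2 describes the estimates when the criterion fails, and Section 3.3 examines the assumptions.

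### 3.1. A criterion for consistency

**Theorem 1.** *Assume (C1)–(C3) and $m=o(n)$. The following are equivalent.*

(i) *$n\,\mathbb P(\min(D_X,D_Y)>\delta n)\to0$ for every $\delta>0$.*

(ii) *$\hat\rho_k\to\rho_k$ in probability for every $k$.*

(iii) *$\sup_k|\hat\rho_k-\rho_k|\to0$ in probability.*

(iv) *$\max_{i\le n}h_i^Xh_i^Y\to0$ in probability.*

*When they hold, $\|\hat T-T\|\to0$ in probability, and $\Delta_k\to0$ in probability for every $k$ with $\rho_k>0$. The implication from (ii) to (i) holds without the restriction $m=o(n)$.*

Thus an observation is harmful only if both of its paths have large RKHS norm. Statement (iv) expresses this in terms of the data. It is a two-sided counterpart of Huber's leverage condition for least squares [12].

Suppose that $\liminf_n\mathbb P(\min(D_X,D_Y)\ge cm)>0$ for some $c>0$. Then (i) itself forces $m=o(n)$, so (i) and (ii) are equivalent for every sequence $m$.

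The criterion shows that it is enough to control the process with the lighter tails.

**Corollary 2.** *Assume (C1)–(C3), and suppose that the $L^q$ and $L^2$ norms are equivalent on at least one of $L^2_X,L^2_Y$, where $2<q<\infty$. If $m=o(n^{1-2/q})$, then (i)–(iv) hold.*

*Conversely, suppose that $m\to\infty$ and $m$ is not $o(n^{1-2/q})$. Then (ii) fails on the grids $\{1,\dots,m\}$ for some processes on $\mathbb N$ that have $T=0$ and satisfy (C3) with $p=q$.*

### 3.2. Spurious correlations

Associate with observation $i$ the number

$$r_i=\left(\frac{|x_i|^2}{n+|x_i|^2}\cdot\frac{|y_i|^2}{n+|y_i|^2}\right)^{1/2},$$

and put $r^*=\max_{i\le n}r_i$. Let $\sigma_k$ be the $k$th largest term, counting multiplicity, of the merged list $r_1,\dots,r_n,\rho_1,\rho_2,\dots$.

**Theorem 3.** *Assume (C1)–(C3) with $2<p\le4$, and let $m=o(n^{2-4/p})$. With all limits of random variables taken in probability, the following hold.*

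(a) *$\sup_k|\hat\rho_k-\sigma_k|\to0$ and $\max_i|r_i-(h_i^Xh_i^Y)^{1/2}|\to0$.*

(b) *For fixed $k$, the estimates $\hat\rho_1,\dots,\hat\rho_k$ are all consistent if and only if $n\,\mathbb P(r_1>\rho_k+\delta)\to0$ for every $\delta>0$.*

(c) *For fixed $\eta>0$, $\xi\in L^2_X$, $\zeta\in L^2_Y$, and $k$ with $\rho_k>0$,*

$$\Delta_k\mathbf 1\{r^*\le\rho_k-\eta\}\to0,\qquad\big(|\operatorname{Cov}(\hat\xi_1,\xi)|+|\operatorname{Cov}(\hat\zeta_1,\zeta)|\big)\mathbf 1\{r^*\ge\rho_1+\eta\}\to0.$$

The true correlations are therefore still present among the estimates. Inconsistency occurs because other values are inserted into the list. Once one of these overtakes $\rho_1$, the leading fitted variables lose their covariance with every fixed variable.

That a few large observations can each produce an extreme eigenvalue is familiar for matrices with independent heavy-tailed entries; see Soshnikov [18] and Auffinger, Ben Arous and Péché [1]. Here the dependence within a path is restricted only by (C3).

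### 3.3. When the assumptions are weakened

**Theorem 4.**

(a) *Let $\psi:[0,\infty)\to[1,\infty)$ be continuous and nondecreasing, with $\psi(t)=t^{o(1)}$ as $t\to\infty$. There are processes with $T=0$ and*

$$\sup\{\mathbb E[\xi^2\psi(\xi^2)]:\xi\in L^2_X\cup L^2_Y,\ \|\xi\|_2=1\}<\infty,$$

*and grids satisfying (C2) and $m=o(n)$, for which (i) holds but $\hat\rho_1$ is inconsistent.*

(b) *For each $p\in(2,4)$ there are processes and grids satisfying (C1)–(C3), with $m=O(n^{2-4/p})$, for which $\hat\rho_1-\sigma_1$ does not tend to zero in probability.*

(c) *No sequence of estimators of $\rho_1$, even one based on complete sample paths, is consistent for all pairs of second-order processes on $\mathbb N$ with $\operatorname{rank}T\le1$.*

Part (a) shows that Theorem 1 needs a power of $|\xi|$ strictly above two. Part (b) shows that the range of $m$ in Theorem 3 is sharp for $p<4$. Part (c) concerns the generality of [8]: a sufficiently slow $m_n$ exists for each law, but no rule based on the data finds one for every law.

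## 4. Examples

### 4.1. Elliptical processes

Let $(G,H)$ be a centered, jointly Gaussian pair satisfying (C1) and (C2). Suppose that each grid has exactly $m$ points and a nonsingular covariance matrix. Put $X=R_1G$ and $Y=R_2H$, where $(R_1,R_2)$ is independent of $(G,H)$. The scales are positive and identically distributed, with

$$\mathbb ER_1^2=1,\qquad\mathbb P(R_1^2>t)\sim ct^{-\nu/2},\qquad c>0,\ \nu>2.$$

Student processes are of this form. The operator $T$ is $\mathbb E[R_1R_2]$ times that of $(G,H)$, and (C3) holds for all $2<p<\nu$.

Here $D_X=R_1^2\chi_1^2$ and $D_Y=R_2^2\chi_2^2$, where $\chi_1^2,\chi_2^2$ are possibly dependent chi-squared variables with $m$ degrees of freedom. The ratios $\chi_j^2/m$ tend to one and have bounded moments of each order. Conditioning on them gives

$$\mathbb P(\min(D_X,D_Y)>\delta n)\asymp\begin{cases}\min(1,m/n)^{\nu/2},&R_1=R_2,\\ \min(1,m/n)^{\nu},&R_1,R_2\text{ independent}.\end{cases}$$

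By Theorem 1, all the $\hat\rho_k$ are consistent exactly when $m=o(n^{1-2/\nu})$ in the first case, and exactly when $m=o(n^{1-1/\nu})$ in the second.

In the second case, take $n^{1-2/\nu}\ll m\ll n^{1-1/\nu}$. Then $\|S_X\|\ge\max_i|x_i|^2/n\to\infty$ in probability, and likewise for $S_Y$. Nevertheless $\|\hat T-T\|\to0$ in probability.

Now let $R_1=R_2$ and $m\sim\lambda n^{1-2/\nu}$ with $\lambda>0$. Theorem 3 applies with $p$ close enough to $\min(\nu,4)$. The value $r_1$ lies between $|x_1|^2/(n+|x_1|^2)$ and $|y_1|^2/(n+|y_1|^2)$. Conditioning as before gives $n\mathbb P(r_1>t)\to c\{\lambda(1-t)/t\}^{\nu/2}$ for $0<t<1$. Hence

$$\mathbb P(\hat\rho_1\le t)\to\exp\big[-c\{\lambda(1-t)/t\}^{\nu/2}\big],\qquad\rho_1<t<1,$$

while the limit is zero for $t<\rho_1$.

### 4.2. Independent scores

Let $X(s)=\sum_jA_j\phi_j(s)$, where the $A_j$ are independent, have mean zero and variance one, and have uniformly bounded fourth moments. Then $D_X$ is the quadratic form in $(A_j)$ of a projection of rank at most $m$. Thus $\mathbb ED_X\le m$ and $\operatorname{Var}D_X=O(m)$.

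For $m=o(n)$, Chebyshev's inequality gives $n\mathbb P(D_X>\delta n)=O(m/n)$. Consistency therefore holds for every $m=o(n)$ and every $Y$ for which (C1)–(C3) are satisfied.

### 4.3. Readings with error

Let $X,Y$ be mean-square continuous on $[0,1]$ and satisfy (C1) and (C3). Take nested grids with dense union, and add independent $N(0,\omega^2)$ errors, $\omega>0$, to all readings. Regard the noisy readings as processes on the union of the grids.

Averaging over many grid points near $s$ recovers $X(s)$ in $L^2$. The span of each noisy process is thus the orthogonal sum of the original span and that of the errors. Consequently the noisy pair satisfies (C1)–(C3), with the same nonzero canonical correlations and canonical pairs. Theorem 1 applies to it unchanged.

The noisy version of $D_X$ is at most $2\mathbf X'(\mathbf K_X+\omega^2I)^{-1}\mathbf X$ plus twice a chi-squared variable with at most $m$ degrees of freedom. By Minkowski's inequality, the first term has $L^{p/2}$ norm at most $2\kappa^2d_\omega$, where

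$$d_\omega=\operatorname{tr}\{\mathbf K_X(\mathbf K_X+\omega^2I)^{-1}\}.$$

So $m=o(n)$ and $d_\omega=o(n^{1-2/p})$ suffice for consistency.

## Appendix

Lowering $p$ if necessary, we take $2<p\le4$. For operators, $o_P(1)$ refers to the operator norm, and $\preceq$ denotes the positive semidefinite order. Each statement about $X$ has a counterpart for $Y$.

Two elementary bounds are used repeatedly. By (C3) and Hölder's inequality, for any event $A$,

$$\mathbb E[\langle x,f\rangle^2\mathbf 1_A]\le\kappa^2\,\mathbb P(A)^{1-2/p}|f|^2. \tag{2}$$

Next, independent centered variables satisfy $\mathbb E|\sum V_i|^a\le2\sum\mathbb E|V_i|^a$ for $1\le a\le2$ [3]. So if the $V_i$ are iid with $\|V_1\|_{p/2}\le b^2$, then

$$\mathbb P\Big(\Big|\frac1n\sum_{i=1}^nV_i-\mathbb EV_1\Big|>\eta\Big)\le8\,b^p\eta^{-p/2}n^{1-p/2}. \tag{3}$$

**Proposition A1.** *Let $Z_1,\dots,Z_n$ be iid copies of a vector $Z$ in a Euclidean space of dimension at most $d\le n/2$. Suppose that $\|\langle Z,a\rangle\|_p\le b|a|$ for all $a$. With probability at least $1-3/d$,*

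$$\Big\|\frac1n\sum_iZ_iZ_i^*-\mathbb EZZ^*\Big\|\le C_p\Big\{\frac{\max_i|Z_i|^2}{n}+b^2\Big(\frac dn\Big)^{(p-2)/(2p)}\Big\}.$$

*Proof.* For $2<p\le4$, Theorem 1 of [19] gives the following. Let $W\in\mathbb R^d$ be centered, with invertible covariance $\Sigma$ and $\|\langle W,a\rangle\|_p\le\beta\|\langle W,a\rangle\|_2$ for all $a$. If $n\ge2d$, then with probability at least $1-1/d$,

$$\frac{\|n^{-1}\sum_iW_iW_i^*-\Sigma\|}{\|\Sigma\|}\le C_p'\Big\{\frac{\max_i\langle W_i,\Sigma^{-1}W_i\rangle}n+\beta^2\Big(\frac dn\Big)^{1-2/p}\Big(1+\log^4\frac nd\Big)\Big\}.$$

Rescale so that $b=1$, and embed $Z$ in $\mathbb R^d$. Let $\tau$ and the coordinates of $\varepsilon\in\mathbb R^d$ be independent random signs, independent of $Z$. Apply the quoted result to $\varepsilon$ and to $W^\pm=\tau Z\pm\varepsilon$. All three vectors are centered and have covariance between $I$ and $2I$. They satisfy the moment condition with $\beta=3$, and their squared norms are at most $2|Z|^2+2d$. The claim follows from

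$$2ZZ^*=W^+(W^+)^*+W^-(W^-)^*-2\varepsilon\varepsilon^*.\qquad\square$$

For the next two propositions, assume (C1)–(C3) and $m=o(n)$. Fix any sequence $\delta_n\to0$ with $m/(n\delta_n)\to0$, and put

$$L_X=\{i:|x_i|^2>\delta_nn\},\qquad L_Y=\{i:|y_i|^2>\delta_nn\},\qquad L=L_X\cap L_Y.$$

Let $Q_X:\mathbb R^L\to\mathcal H_X$ have columns $S_X^{-1/2}x_i/\sqrt n$, $i\in L$. Define $Q_Y$ likewise, and set $N=Q_XQ_Y^*$. These three operators are contractions.

**Proposition A2.** *We have*

$$S_X=I+\frac1n\sum_{i\in L_X}x_ix_i^*+o_P(1). \tag{4}$$

*In particular, $S_X\succeq I/2$ with probability tending to one. For each fixed $f$,*

$$|S_X^{-1/2}f-f|=o_P(1),\qquad|Q_X^*f|=o_P(1). \tag{5}$$

*Moreover, $\hat T=T+N+o_P(1)$.*

*Proof.* By Markov's inequality, the events $\{D_X>\delta_nn\}$ and $\{D_Y>\delta_nn\}$ have probabilities tending to zero. Put $x^0=x\mathbf 1\{D_X\le\delta_nn\}$ and $y^0=y\mathbf 1\{D_Y\le\delta_nn\}$. Apply Proposition A1, with $d=2m$, to each of

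$$(x^0,y^0),\qquad x^0\mathbf 1\{D_Y>\delta_nn\},\qquad y^0\mathbf 1\{D_X>\delta_nn\}.$$

Their squared norms are at most $2\delta_nn$. By (2), the second moment operator of the first is within $o(1)$ of that of $(x,y)$, and those of the other two are $o(1)$. Also $\|\Pi_XT\Pi_Y-T\|\to0$ by (C1) and (C2). We obtain (4) and

$$\frac1n\sum_{i\notin L_X\cup L_Y}x_iy_i^*=T+o_P(1),\qquad\frac1n\sum_{i\in L_Y\setminus L_X}x_ix_i^*=o_P(1),\qquad\frac1n\sum_{i\in L_X\setminus L_Y}y_iy_i^*=o_P(1). \tag{6}$$

By (4), $S_X\succeq(1-\eta)I$ for some nonnegative $\eta=o_P(1)$. For $t\ge1-\eta\ge1/2$ we have $(t^{-1/2}-1)^2\le|t-1|\le t-1+2\eta$. Hence

$$|S_X^{-1/2}f-f|^2\le\langle S_Xf,f\rangle-|f|^2+2\eta|f|^2,$$

which is $o_P(1)$ by (3). Next, (4) gives $Q_XQ_X^*\preceq I-S_X^{-1}+o_P(1)$. Therefore $|Q_X^*f|^2\le|f|^2-|S_X^{-1/2}f|^2+o_P(1)$, and (5) follows.

Finally, split the sum defining $S_{XY}$ into four parts. The indices outside $L_X\cup L_Y$ contribute $S_X^{-1/2}TS_Y^{-1/2}+o_P(1)$ to $\hat T$. This equals $T+o_P(1)$, by (5) and approximation of $T$ by operators of finite rank.

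The indices in $L_X\setminus L_Y$ contribute $AB^*$, where $A$ and $B$ have columns $S_X^{-1/2}x_i/\sqrt n$ and $S_Y^{-1/2}y_i/\sqrt n$. Here $\|A\|\le1$, however large the $x_i$ are, while $\|B\|=o_P(1)$ by (6). The same argument applies to $L_Y\setminus L_X$. The indices in $L$ contribute $N$. $\square$

**Proposition A3.** *Let $\tilde\sigma_k$ be the $k$th largest term in the merged list of singular values of $T$ and $N$. Then $\sup_k|\hat\rho_k-\tilde\sigma_k|=o_P(1)$. The two limits in Theorem 3(c) hold with $\|N\|$ in place of $r^*$.*

*Proof.* Fix a finite $J\le\operatorname{rank}T$. Let $P,P'$ project onto the first $J$ left and right singular vectors of $T$. By (5), $PN$ and $NP'$ are $o_P(1)$. Thus $N^\circ=(I-P)N(I-P')$ equals $N+o_P(1)$, and

$$\|\hat T-(PTP'+N^\circ)\|\le\rho_{J+1}+o_P(1).$$

The operator $PTP'+N^\circ$ is an orthogonal direct sum, so its singular values are $\rho_1,\dots,\rho_J$ merged with those of $N^\circ$. Weyl's inequality gives $\sup_k|\hat\rho_k-\tilde\sigma_k|\le2\rho_{J+1}+o_P(1)$. Since $\rho_{J+1}$ can be made arbitrarily small, the first claim follows.

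On $\mathcal H_X\oplus\mathcal H_Y$, define the self-adjoint operators $\mathbf T(f,g)=(Tg,T^*f)$ and $\mathbf N(f,g)=(Ng,N^*f)$. By (5), $\mathbf Ne=o_P(1)$ for each fixed $e$. Compactness then gives $\mathbf{NT}=o_P(1)$, and taking adjoints gives $\mathbf{TN}=o_P(1)$. The vector $\hat e=(\hat f_k,\hat g_k)$ satisfies

$$\hat\rho_k\hat e=\mathbf T\hat e+\mathbf N\hat e+o_P(1). \tag{7}$$

Applying $\mathbf N$ and $\mathbf T$ to (7) yields

$$(\hat\rho_k-\|N\|)\,|\mathbf N\hat e|\le o_P(1),\qquad(\hat\rho_k-\rho_1)\,|\mathbf T\hat e|\le o_P(1).$$

On $\{\|N\|\le\rho_k-\eta\}$ we have $\hat\rho_k=\rho_k+o_P(1)$. Hence $\mathbf N\hat e=o_P(1)$, and so $(\mathbf T-\rho_k)\hat e=o_P(1)$. Now $\rho_k>0$ is an isolated eigenvalue of $\mathbf T$ of finite multiplicity. Thus $\hat e$ is within $o_P(1)$ of an eigenvector of norm $\sqrt2$, and such eigenvectors correspond exactly to canonical pairs. The operators $S_X^{-1/2},S_Y^{-1/2}$ are bounded in probability, and (5) holds uniformly on bounded subsets of a fixed finite-dimensional space. Therefore $\Delta_k=o_P(1)$ on this event.

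On $\{\|N\|\ge\rho_1+\eta\}$, take $k=1$. Then $\mathbf T\hat e=o_P(1)$, and (7) gives $\langle\hat e,e\rangle=o_P(1)$ for each fixed $e$. By (5),

$$\operatorname{Cov}(\hat\xi_1,\Psi_X(f))=\langle\hat f_1,S_X^{-1/2}f\rangle=o_P(1),$$

and likewise for $\hat\zeta_1$. $\square$

**Proposition A4.** *Assume (C3) and $m=o(n^{2-4/p})$, and fix $\delta>0$. Let $U$ have as its columns the vectors $x_i/|x_i|$ with $|x_i|^2>\delta n$. Then $\|U^*U-I\|=o_P(1)$.*

*Proof.* Minkowski's inequality gives $\|D_X\|_{p/2}\le\kappa^2m$. So $\pi_n=\mathbb P(D_X>\delta n)$ is $O((m/n)^{p/2})$, and

$$\pi_n\to0,\qquad n^{2-p/2}\pi_n\to0. \tag{8}$$

Put $w_i=x_i/|x_i|$ if $|x_i|^2>\delta n$, and $w_i=0$ otherwise. Let $W$ have columns $w_1,\dots,w_n$. We must show that the off-diagonal part $O$ of $W^*W$ is $o_P(1)$. By (C3) and (2), uniformly over unit vectors $f$,

$$\|\langle\sqrt n\,w_1,f\rangle\|_p\le\kappa\delta^{-1/2},\qquad n\,\mathbb E\langle w_1,f\rangle^2=o(1). \tag{9}$$

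Proposition A1, applied to $\sqrt n\,w_i$, shows that $\|W\|^2\le C_0:=C_p+1$ with probability tending to one.

Let $\tilde W$ be an independent copy of $W$. Each column $\tilde w_j$ is a unit vector with probability $\pi_n$ and is zero otherwise. Conditioning on it and using (3), (8) and (9), we find for fixed $\eta>0$ that

$$\mathbb P\big(\max_j|W^*\tilde w_j|^2>\eta\big)\le n\pi_n\sup_{|f|=1}\mathbb P\Big(\sum_i\langle w_i,f\rangle^2>\eta\Big)=O(n^{2-p/2}\pi_n)\to0.$$

Now condition on $W$, with $\|W\|^2\le C_0$. The vectors $\sqrt n\,W^*\tilde w_j$ are iid in a space of dimension at most $m$. By (9), their marginals have bounded $p$th moments, and their second moment operator is $o(1)$ uniformly in $W$. By Proposition A1, with probability tending to one,

$$\|W^*\tilde W\|^2\le C_p\max_j|W^*\tilde w_j|^2+o(1).$$

Thus $\|W^*\tilde W\|=o_P(1)$.

We finish with the standard decoupling argument (cf. [6,19]). Let $P$ be a diagonal matrix with independent Bernoulli$(1/2)$ entries. Then $O=4\,\mathbb E_P[PW^*W(I-P)]$. For fixed $P$, the block selected from $W^*W$ has the law of a submatrix of $W^*\tilde W$. Consequently

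$$\mathbb E\big[\|O\|\,\mathbf 1\{\|W\|^2\le C_0\}\big]\le4\,\mathbb E\min(\|W^*\tilde W\|,C_0)\to0.\qquad\square$$

**Proof of Theorem 1.** Assume (i). Choose $\delta_n\to0$ so slowly that $m/(n\delta_n)\to0$ and $n\mathbb P(\min(D_X,D_Y)>\delta_nn)\to0$. With probability tending to one, $L$ is empty and $N=0$. Propositions A2 and A3 give (iii) and the convergence of $\hat T$ and $\Delta_k$.

When $S_X\succeq I/2$ we have $h_i^X=\langle x_i,S_X^{-1}x_i\rangle/n\le\min(1,2|x_i|^2/n)$. So $\max_ih_i^Xh_i^Y\le2\delta_n$ with probability tending to one, which gives (iv). Clearly (iii) implies (ii).

It remains to show that (ii) and (iv) both fail if (i) fails. This part places no restriction on $m$. Pass to a subsequence on which

$$\mu_n:=n\mathbb P(\min(D_X,D_Y)>\delta n)\ge c$$

for some $\delta,c>0$. Put $r_0=\delta/(1+\delta)$ and $J=\#\{k:\rho_k\ge r_0\}$. Then $J<\infty$ and $\rho_{J+1}<r_0$. Let $f_k,g_k$, $k\le J$, be orthonormal singular vectors of $T$.

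Call $i$ *large* if $\min(|x_i|^2,|y_i|^2)>\delta n$. For such $i$, put $u_i=x_i/|x_i|$ and $v_i=y_i/|y_i|$. For each fixed $f$, (C3) and a union bound give

$$\max_{i\le n}|\langle x_i,f\rangle|/\sqrt n=o_P(1). \tag{10}$$

Hence $\langle u_i,f\rangle=o_P(1)$ uniformly over large $i$. By compactness, $|T^*u_i|=o_P(1)$ uniformly as well.

Consider the two lists of variables corresponding to

$$(\Pi_Xf_1,\dots,\Pi_Xf_J,u_i)\quad\text{and}\quad(\Pi_Yg_1,\dots,\Pi_Yg_J,v_i). \tag{11}$$

Uniformly over large $i$, their population covariance matrices are $I+o_P(1)$. Their cross covariance matrix is $\operatorname{diag}(\rho_1,\dots,\rho_J,0)+o_P(1)$.

The functions in (11) depend only on observation $i$ and have norm at most one. Call a large $i$ *regular* if all the sample second moments of these variables, computed from the other $n-1$ observations, are within $\eta_n$ of their population values. By (3), we can choose a deterministic $\eta_n\to0$ so that, given observation $i$, irregularity has probability at most $\eta_n$.

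The number of large indices is binomial with mean $\mu_n$. By the Paley–Zygmund inequality, it exceeds $\mu_n/2$ with probability at least $c/\{4(1+c)\}$. By Markov's inequality, the number of irregular large indices reaches $\mu_n/2$ with probability at most $2\eta_n$. So a regular large index $i$ exists with probability bounded away from zero.

Take such an index and restore observation $i$. By (10), its values on the two lists, divided by $\sqrt n$, are

$$(o_P(1),\dots,o_P(1),\alpha)\quad\text{and}\quad(o_P(1),\dots,o_P(1),\beta),$$

where $\alpha=|x_i|/\sqrt n$ and $\beta=|y_i|/\sqrt n$. Divide the last variable in the first list by $(1+\alpha^2)^{1/2}$, and the last in the second by $(1+\beta^2)^{1/2}$. The two full sample covariance matrices are then $I+o_P(1)$. The sample cross covariance matrix is

$$\operatorname{diag}(\rho_1,\dots,\rho_J,r_i)+o_P(1).$$

Each of $\rho_1,\dots,\rho_J,r_i$ is at least $r_0$. Restricting to subspaces cannot increase sample canonical correlations. Hence $\hat\rho_{J+1}\ge r_0-o_P(1)$ on this event, and (ii) fails. On the same event,

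$$h_i^X\ge\frac{\langle x_i,u_i\rangle^2}{\sum_j\langle x_j,u_i\rangle^2}\ge\frac{\alpha^2}{\alpha^2+1+\eta_n}\ge r_0-o(1),$$

and likewise for $h_i^Y$. So (iv) fails too. $\square$

**Proof of Corollary 2.** If the norms are equivalent on $L^2_X$, then $\|D_X\|_{q/2}=O(m)$. Thus $n\mathbb P(D_X>\delta n)=O(n(m/n)^{q/2})\to0$, which gives (i).

For the converse, choose $n_j\uparrow\infty$ with $m_{n_j}\ge cn_j^{1-2/q}$ and $m_{n_j}\ge2m_{n_{j-1}}$, where $m_{n_0}=0$. Let $R_j$ equal $n_j^{1/q}$ with probability $1/n_j$, and $1$ otherwise. For $m_{n_{j-1}}<s\le m_{n_j}$, put $X(s)=R_jG_s$ and $Y(s)=R_jH_s$. Here the $G_s,H_s$ are standard normal and all the variables are independent.

Then $T=0$ and $1\le\mathbb ER_j^2\le\mathbb ER_j^q\le2$. Conditioning on the $R_j$ and applying Minkowski's inequality to the conditional variance gives (C3) with $p=q$. At $n=n_j$, given $R_j=n_j^{1/q}$, both $D_X$ and $D_Y$ exceed $cn_j/8$ with probability tending to one. So (i) fails, and hence (ii) fails. $\square$

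**Proof of Theorem 3.** Choose $\delta_n\to0$ so slowly that $m/(n\delta_n)\to0$ and the conclusion of Proposition A4 holds with $\delta=\delta_n$ for both processes. Let $F$ have columns $x_i/\sqrt n$, $i\in L_X$. Then $F=UA$, where $A=\operatorname{diag}(|x_i|/\sqrt n)$. By (4) and Proposition A4, there is $\eta=o_P(1)$ with

$$(1-\eta)(I+FF^*)\preceq S_X\preceq(1+\eta)(I+FF^*),$$

$$(1-\eta)(I+A^2)\preceq I+F^*F\preceq(1+\eta)(I+A^2).$$

Invert these inequalities and use the identity $F^*(I+FF^*)^{-1}F=I-(I+F^*F)^{-1}$. This gives

$$F^*S_X^{-1}F=\operatorname{diag}\Big(\frac{|x_i|^2}{n+|x_i|^2}\Big)_{i\in L_X}+o_P(1). \tag{12}$$

The diagonal entries on the left are the leverages $h_i^X$. For $i\notin L_X$, both $h_i^X$ and $|x_i|^2/(n+|x_i|^2)$ are at most $2\delta_n$ when $S_X\succeq I/2$. This proves the second limit in (a).

The matrix $Q_X^*Q_X$ is the principal submatrix of (12) indexed by $L$. Apart from zeros, the squared singular values of $N$ are the eigenvalues of

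$$(Q_Y^*Q_Y)^{1/2}Q_X^*Q_X(Q_Y^*Q_Y)^{1/2}=\operatorname{diag}(r_i^2)_{i\in L}+o_P(1).$$

Here we used $\|B^{1/2}-C^{1/2}\|\le\|B-C\|^{1/2}$ for positive semidefinite $B,C$. Also $r_i\le\delta_n^{1/2}$ for $i\notin L$. The singular values of $N$ therefore agree with the ordered $r_i$ up to a uniform $o_P(1)$. Proposition A3 now completes (a) and gives (c).

For (b), if $r^*\le\rho_k+\delta$, then $\rho_j\le\sigma_j\le\rho_j+\delta$ for all $j\le k$. If $r^*>\rho_k+\delta$, then $\sum_{j\le k}\sigma_j>\sum_{j\le k}\rho_j+\delta$. By (a), consistency of $\hat\rho_1,\dots,\hat\rho_k$ is thus equivalent to $\mathbb P(r^*>\rho_k+\delta)\to0$ for all $\delta>0$. Since the $r_i$ are iid, this is the stated condition. $\square$

**Proof of Theorem 4.** Parts (a) and (b) use one construction, a variant of the occupancy examples familiar in covariance estimation.

Partition $\mathbb N$ into consecutive blocks $B_j$ of sizes $d_j\ge2d_{j-1}$. Take increasing integers $n_j$, positive integers $\ell_j$, probabilities $\theta_j$, and unit vectors $w_{j1},\dots,w_{jM_j}$ supported on $B_j$. We will arrange that $n_j/\ell_j$ increases and that

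$$\frac{d_j}{n_j}\to0,\qquad\sum_jM_j\theta_j\le1,\qquad n_j\theta_j\le\frac14,\qquad\inf_jM_j\Big(\frac{n_j\theta_j}{2\ell_j}\Big)^{\ell_j}>0. \tag{13}$$

Draw the label $(j,k)$ with probability $\theta_j$, and then set $\Theta=(n_j/\ell_j)^{1/2}w_{jk}$. With the remaining probability set $\Theta=0$. Put

$$X=\varepsilon+\tau\Theta,\qquad Y=\varepsilon'+\tau'\Theta,$$

where $\tau,\tau'$ and all coordinates of $\varepsilon,\varepsilon'$ are independent random signs, independent of the label. Then $T=0$ and $\|\langle a,X\rangle\|_2\ge|a|$. It suffices to check moment bounds for finitely supported $a$ with $|a|\le1$, since Fatou's lemma extends them to $L^2_X$. Our choices will also satisfy

$$\max_k\mathbb E\langle w_{jk},\Theta\rangle^2\to0. \tag{14}$$

For $n_j\le n<n_{j+1}$, use the grid $B_1\cup\dots\cup B_j$. Then (C2) holds and $m\le2d_j=o(n)$. Since both covariance matrices dominate $I$,

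$$\max(D_X,D_Y)\le\big(\sqrt m+\sqrt{n_j/\ell_j}\big)^2. \tag{15}$$

Take $n=n_j$ and drop the index $j$. Let $A_k$ be the event that exactly $\ell$ observations have label $(j,k)$ and that $\tau=\tau'$ for each of them. With $\gamma=\binom n\ell(\theta/2)^\ell$,

$$\tfrac34\gamma\le\mathbb P(A_k)\le\gamma,\qquad\mathbb P(A_k\cap A_{k'})\le\gamma^2\quad(k\ne k').$$

Given $A_k$, the data vectors of $\langle w_{jk},X\rangle$ and $\langle w_{jk},Y\rangle$ have the form $e+z+o_P(\sqrt n)$ and $e'+z+o_P(\sqrt n)$. The vector $z$ comes from the $\ell$ marked observations and has $|z|^2=n$. The remainders come from the other labels and are controlled by (14). The vectors $e,e'$ are independent of each other and of $z$, and have iid centered entries with variance one and fourth moment at most three. So the sample correlation of these two variables tends to $1/2$ in conditional probability, uniformly in $k$.

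Apply the second moment inequality to the number of $k$ for which $A_k$ occurs and this correlation exceeds $0.45$. For large $j$,

$$\mathbb P(\hat\rho_1>0.45)\ge\frac{(M\gamma/2)^2}{M\gamma+M^2\gamma^2}. \tag{16}$$

This is bounded away from zero, by (13) and $\binom n\ell\ge(n/\ell)^\ell$.

*(a)* Let the $w_{jk}$ be the coordinate vectors of $B_j$, and take

$$M_j=d_j,\qquad\ell_j=j,\qquad n_j=jd_j,\qquad\theta_j=\frac{4^{-j}}{d_j\psi(4d_j)}.$$

Since $\psi(t)=t^{o(1)}$, we can choose $d_j$ so large that $d_j\{4^{-j}/(2\psi(4d_j))\}^j\ge1$. Then (13) and (14) hold.

For $|a|\le1$, put $V=\langle a,\Theta\rangle$ and $V_0=\langle a,\varepsilon\rangle$. Then

$$\mathbb E[V^2\psi(4V^2)]\le\sum_j\theta_jd_j\psi(4d_j)\sum_{s\in B_j}a_s^2\le1.$$

Also $\mathbb E[V_0^2\psi(4V_0^2)]$ is bounded, because $\psi(t)\le C(1+t)$. For $\xi=\langle a,X\rangle$ we have $\xi^2\le4\max(V^2,V_0^2)$, so the required moment bound follows. Statement (i) holds by (15), since $\ell_j\to\infty$. By (16), $\hat\rho_1$ is inconsistent.

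*(b)* Take

$$\ell_j=2,\qquad d_j=\lceil n_j^{2-4/p}\rceil,\qquad M_j=\lceil d_j^{p/2}\rceil,\qquad\theta_j=n_j^{-p/2}.$$

Then $M_j(n_j\theta_j/4)^2\ge1/16$. As $2<p<4$, the other requirements in (13) hold if $n_j$ increases fast enough.

An $M\times d$ matrix of independent random signs has expected norm at most $C\max(M^{1/p},d^{1/2})$ as a map from $\ell^2$ to $\ell^p$, where $C$ depends only on $p$ [5]. Normalizing the rows of a suitable realization gives unit vectors with $\sum_k|\langle w_{jk},a\rangle|^p\le C|a|^p$, for another such constant $C$. Hence, writing $a_{B_j}$ for the restriction of $a$ to $B_j$,

$$\mathbb E|\langle a,\Theta\rangle|^p\le C\sum_j|a_{B_j}|^p\le C|a|^p.$$

This gives (C3). Hölder's inequality and $M_j\theta_j\to0$ give (14). By (15), $\sigma_1=r^*\le1/3+o(1)$, and comparison with (16) proves the claim.

*(c)* We use rare large values in the manner of Bahadur and Savage [2]. Let $q=(q_j)$ satisfy $0\le q_j\le2^{-j}$, with at most one zero entry. If $q_j>0$, let $A_j$ equal $\pm q_j^{-1/2}$ with probability $q_j/2$ each, and zero otherwise. If $q_j=0$, let $A_j=0$. Put

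$$X(j)=G_j+A_j,\qquad Y(j)=G_j-A_j,$$

where the $G_j$ are standard normal and all the $G_j,A_j$ are independent. If $q$ has no zero entry, then $T=0$. Otherwise $T$ has rank one and $\rho_1=1$.

Suppose that $\tilde\rho_n$ is consistent for every such $q$. Let $j_1=1$, and let $q^{(1)}$ have first entry zero and $j$th entry $2^{-j}$ for $j>1$. Given $q^{(l)}$, with its zero at $j_l$, choose $n_l>n_{l-1}$ such that

$$\mathbb P_{q^{(l)}}(\tilde\rho_{n_l}>1/2)\ge3/4.$$

Then choose $j_{l+1}>j_l$ with $2^{-j_{l+1}}\le1/(12n_l)$. Obtain $q^{(l+1)}$ by changing entry $j_l$ to $2^{-j_{l+1}}$ and entry $j_{l+1}$ to zero.

The entrywise limit $q$ has no zero entry. It differs from $q^{(l)}$ only at $j_l$ and at indices $j\ge j_{l+1}$. The laws of one observation under $q$ and $q^{(l)}$ are therefore within $3\cdot2^{-j_{l+1}}\le1/(4n_l)$ in total variation. It follows that $\mathbb P_q(\tilde\rho_{n_l}>1/2)\ge1/2$ for every $l$. Since $\rho_1=0$ under $q$, this contradicts consistency. $\square$
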